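\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar{F}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\HH}{\mathbf H}
\newcommand{\II}{\mathbf I}
\newcommand{\PP}{\mathbf P}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{application}[theorem]{Application}
\newtheorem{remark}[theorem]{Remark}

\title{On the Fixed Points of the Mean Residual Life of Cantor-Type Distributions: A Slicing Theorem and Nearly Optimal Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist with marginal cost $c$ who faces linear demand with a random intercept chooses a price that solves $\m(x)=x-c$, where $\m$ is the \emph{mean residual life} (MRL) function of the intercept. We ask how large the set of solutions can be for a \emph{Cantor-type} distribution, that is, a self-similar distribution on $[0,1]$ with finitely many non-overlapping pieces. For every singular distribution of this kind, some cost produces uncountably many solutions. Nevertheless, when there are two pieces, of arbitrary lengths and weights, we prove that the solutions form a set of packing dimension zero for every cost. The same holds for any number of pieces under a lattice condition or a weak Diophantine condition on the ratios of weights to lengths. The proof rests on a slicing theorem of Furstenberg type for the graph of the distribution function. For profit-maximizing prices no arithmetic condition is needed. For every Cantor-type distribution and every $c\in[0,1)$, the prices that earn within $\eta$ of the maximum lie in $\exp(O(\sqrt{\log(1/\eta)}))$ intervals of length $\eta^{1/3}$, and the exponent $1/3$ cannot be increased in general.
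\end{abstract}

\noindent\emph{Keywords:} Cantor-type distributions, mean residual life function, fixed points, slicing theorems, monopoly pricing.

\section{Introduction}
\label{sec:introduction}

A pricing model is informative to the extent that its optimality conditions narrow down the price. In a market with linear demand and a random demand level, the first order condition of a seller with marginal cost $c$ is $\m(x)=x-c$, where $\m$ is the \emph{mean residual life} (MRL) function of the demand level. At zero cost, the candidate prices are thus the fixed points of $\m$. The usual way to obtain a single candidate is to assume that $\m(x)/x$ is strictly decreasing \citep{LMK17,LM18}.

Singular distributions violate this assumption. \citet{LM21} asked whether the pricing rule remains useful for them, and reported a unique fixed point for the Cantor distribution and for the $p$-singular family described by \citet{Ch91}. That fixed point lies in the middle gap of the Cantor set. A change in the cost can move the solutions into the Cantor set, where $\m$ oscillates at all scales. The question is then what, if anything, is left of uniqueness.

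The present paper studies this question for self-similar distributions with non-overlapping pieces, which we call Cantor-type distributions. The findings are as follows.
\begin{itemize}[leftmargin=0.5cm]
\item For every singular Cantor-type distribution, including the Cantor distribution itself, there is a cost at which the first order condition has uncountably many solutions. However, for all distributions with two pieces, and in particular for all $p$-singular distributions, the solution set has packing dimension zero at \emph{every} cost. For more pieces, we prove this under either of two arithmetic conditions, one of which holds for almost every choice of weights (Theorem~\ref{thm:mrl}).
\item Under the same conditions, the graph of the distribution function meets every $C^2$ curve with positive slope and non-zero curvature in a set of packing dimension zero. Curvature is not needed under the Diophantine condition, but cannot be dispensed with in general (Theorem~\ref{thm:slice} and Remark~\ref{rem:slice}).
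\item For every Cantor-type distribution, with no arithmetic condition, and for every cost in $[0,1)$, the prices that earn within $\eta$ of the maximum profit lie in $\eta^{-o(1)}$ intervals of length $\eta^{1/3}$. The exponent is best possible for the class. Self-similarity is essential: for a general continuous singular distribution, the optimal prices can form a set of dimension one (Theorem~\ref{thm:price}).
\end{itemize}

The difficulty in the first two results lies in treating every cost and every curve. Since $\m$ has locally bounded variation on $[0,1)$, the solutions are finite in number for almost every cost, but this says nothing about a given one. Differentiability properties do not settle the matter either. Already for the Cantor function, the points without a finite or infinite derivative form a set of positive dimension \citep{Da93}.

Bounds for all slices of a fractal go back to the intersection conjecture of \citet{Fu70}, which was proved by \citet{Sh19} and \citet{Wu19}; see also \citet{Au22}. Related bounds for self-affine carpets with two fixed, multiplicatively independent bases are due to \citet{Al20}. The graph of a Cantor-type distribution function is self-affine, but it is not a product or a carpet of that kind. Some of its pieces may be steeper than the whole and others flatter, so the slope seen after magnification depends on the digits of the point. To our knowledge, the existing slicing theorems do not cover this case. The dimension formulas of \citet{Ho14}, \citet{JR21} and \citet{KK26} describe typical points of a measure rather than a prescribed slice.

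Our proof of the slicing theorem uses the inverse theorem for entropy of \citet{Ho14}, together with his way of exploiting exponential separation. Averaging over magnifications of a slice is an idea of Furstenberg, and working at the extremal growth rate is an idea of Shmerkin. To combine them, we extend the inverse theorem to dependent summands with small mutual information (Lemma~\ref{lem:entropy}). This takes the place of the inverse theorem for $L^q$ norms in \citet{Sh19}. The result on nearly optimal prices has a separate, elementary proof.

\section{The mean residual life function of Cantor-type distributions}
\label{sec:main}

Let $I_1,\dots,I_k\subset[0,1]$, $k\ge2$, be closed intervals of lengths $r_i>0$, with disjoint interiors, whose union contains $0$ and $1$. Let $f_i$ be an increasing or decreasing affine map of $[0,1]$ onto $I_i$, and let $p_1,\dots,p_k$ be positive weights with sum $1$. The associated \emph{Cantor-type distribution} is the unique probability measure $\mu$ on $[0,1]$ with $\mu=\sum_ip_i\,\mu\circ f_i^{-1}$ \citep{Hu81}. Its distribution function $F$ is continuous, and its support $\C$ contains $0$ and $1$. It is uniform if $p_i=r_i$ for all $i$, and singular otherwise. The $p$-singular distribution has $f_1(x)=x/3$, $f_2(x)=1-x/3$ and weights $1/(p+1)$ and $p/(p+1)$.

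For $X\sim F$ and $\F=1-F$, put
\[
Q(x):=\ex(X-x)_+=\int_x^1\F(u)\,du,\qquad \m(x):=\frac{Q(x)}{\F(x)}\quad(0\le x<1),\qquad \m(1):=0 .
\]
For a word $w=w_1\cdots w_n$ of length $|w|=n$ in the letters $1,\dots,k$, let $f_w=f_{w_1}\circ\dots\circ f_{w_n}$ and $I_w=f_w([0,1])$. Let $r_w$ and $p_w$ be the products of the corresponding lengths and weights, and let $e_w=\pm1$ be the orientation of $f_w$. Then
\begin{equation}\label{eq:self}
F(f_w(x))=F(f_w(0))+e_wp_wF(x),\qquad x\in[0,1].
\end{equation}
We call $(e_w,r_w,p_w)$ the \emph{type} of $w$. It depends only on how often each letter occurs, so the words of length at most $n$ have at most $(n+1)^k$ types. Logarithms are to base $2$, and we write $\phi_w:=\log(p_w/r_w)$. We will use the following conditions.
\begin{enumerate}[leftmargin=1.2cm]
\item[(L)] There is $\gamma>0$ such that $\phi_1,\dots,\phi_k\in\gamma\mathbb Z$.
\item[(D)] There are $D>0$ and infinitely many integers $q$ such that $|\phi_w|\ge q^{-D}$ whenever $1\le|w|\le q$.
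\end{enumerate}
Recall that a set has \emph{packing dimension zero} if, for every $\epsilon>0$, it is a countable union of sets of upper box dimension at most $\epsilon$. Its Hausdorff dimension is then zero as well.

\begin{theorem}\label{thm:mrl}
Let $\m$ be the MRL function of a Cantor-type distribution.
\begin{enumerate}[label=(\roman*)]
\item If \textup{(L)} or \textup{(D)} holds, then for every $\kappa\ge0$ and every $c\in\mathbb R$, the set $\{x\in[0,1]:\m(x)=\kappa x-c\}$ has packing dimension zero.
\item If $k=2$, then \textup{(L)} or \textup{(D)} holds. For any $k$, \textup{(D)} holds if the numbers $p_i/r_i$ are algebraic and $p_w\ne r_w$ for all non-empty words $w$. For any given intervals, \textup{(D)} holds for Lebesgue almost every choice of weights.
\item If the distribution is not uniform, then there is $c\in(0,1)$ for which $\m(x)=x-c$ has uncountably many solutions.
\end{enumerate}
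\end{theorem}

Statement (i) covers the fixed points of $\m$, the first order condition at every cost, and all level sets of $\m(x)$ and of $\m(x)/x$. Its proof relies on Theorem~\ref{thm:slice} below.

\begin{proof}[Proof of Theorem~\ref{thm:mrl}]
For (i), let $\psi(x)=\kappa x-c$. Since $\m>0$ on $[0,1)$, every solution other than $1$ lies in the interval $U=\{x\in[0,1):\psi(x)>0\}$. The functions
\[
g:=1-\frac{Q}{\psi},\qquad \theta:=(1+\kappa)\frac{Q}{\psi^2}
\]
are $C^1$ on $U$, with $\theta>0$ and $\theta'=-(1+\kappa)(\F/\psi^2+2\kappa Q/\psi^3)<0$. At a solution $x$ we have $\F(x)=Q(x)/\psi(x)$, and therefore
\[
F(x)=g(x),\qquad g'(x)=\frac{\F(x)}{\psi(x)}+\frac{\kappa Q(x)}{\psi(x)^2}=\theta(x).
\]
Let $E$ be the set in Theorem~\ref{thm:slice}. By that theorem, the solutions with $\theta(x)\notin E$ form a set of packing dimension zero. The others lie in $\theta^{-1}(E)$, which has packing dimension zero because $\theta^{-1}$ is locally Lipschitz.

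For (ii), let first $k=2$. If $\phi_1,\phi_2$ are rationally dependent, then (L) holds. Otherwise, let $q+1$ be the denominator of a convergent of the irrational number $\phi_1/\phi_2$. For $1\le a\le q$, the distance from $a\phi_1/\phi_2$ to $\mathbb Z$ is at least $1/(2q+2)$. Hence $|\phi_w|\ge|\phi_2|/(2q+2)$ for $1\le|w|\le q$, which gives (D). The algebraic case follows from \citet[Theorem 3.1]{Ba75}: a non-zero linear form in fixed logarithms of algebraic numbers, with integer coefficients of size at most $q\ge2$, has absolute value at least $q^{-D}$ for a constant $D$. Finally, regard $\phi_w$ as a function of the weights. If the letter $i$ occurs in $w$, its second derivative is at most $-1$ along any line on which $p_i$ is traded against one other weight. So $|\phi_w|<q^{-D}$ only on a set of measure $O(q^{-D/2})$. There are at most $(q+1)^k$ such functions with $|w|\le q$, and the Borel--Cantelli lemma applies with $D=2k+4$.

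For (iii), we use a splitting argument of the kind known for nowhere monotone functions, cf.\ \citet{Ga63}. The function $\Psi(x)=x-\m(x)$ is continuous on $[0,1)$, and
\[
d\Psi=2\,dx-Q\F^{-2}\,d\mu .
\]
The two measures on the right are mutually singular. Thus $\Psi$ is non-increasing on no interval, and non-decreasing on no interval of positive $\mu$-measure. Say that $[\alpha,\beta]$ \emph{descends} through a non-degenerate compact interval $K$ if $\Psi(\alpha)>\max K$ and $\Psi(\beta)<\min K$. Since $\mu((1/2,1))>0$ and $0<\Psi<1$ on $(1/2,1)$, some interval descends through some $K\subset(0,1)$.

If $[\alpha,\beta]$ descends through $K$, then $\Psi$ maps a subinterval of $(\alpha,\beta)$ into $K$. Choose $x_1<x_2$ in this subinterval with $\Psi(x_1)<\Psi(x_2)$. Both $[\alpha,x_1]$ and $[x_2,\beta]$ descend through any compact interval $K'\subset(\Psi(x_1),\Psi(x_2))$, and so does every interval that descended through $K$. Splitting the intervals in turn, we obtain an infinite binary tree of nested compact intervals, with disjoint siblings, and a decreasing sequence of intervals $K$. Let $c$ belong to all of the latter. Every interval of the tree contains a solution of $\Psi(x)=c$. By compactness, each infinite branch yields a solution, and different branches yield different solutions.
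\end{proof}

\section{Extension: intersections of the distribution function with curves}
\label{sec:extension}

The proof above places the solutions on the intersection of the graph of $F$ with a $C^1$ curve. The next theorem bounds such intersections for arbitrary curves.

\begin{theorem}\label{thm:slice}
Let $F$ be a Cantor-type distribution function that satisfies \textup{(L)} or \textup{(D)}. There is a set $E\subset(0,\infty)$ of packing dimension zero, which is empty if \textup{(D)} holds, with the following property. For every interval $U\subset[0,1]$ and every $C^1$ function $g:U\to\mathbb R$, the set
\[
\{x\in U:\ F(x)=g(x),\ \ g'(x)\in(0,\infty)\setminus E\}
\]
has packing dimension zero.
\end{theorem}

\begin{remark}\label{rem:slice}
The proof is given in Appendix~\ref{app:slice}. If $g$ is $C^2$ with $g'>0$ and $g''\neq0$ everywhere, then $(g')^{-1}(E)$ has packing dimension zero, and hence so does the whole set $\{F=g\}$.

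Under (L), the set $E$ cannot be omitted. For the $p$-singular distribution with $p=(7+3\sqrt5)/2$, we have $p_1p_2=r_1r_2=1/9$. By \eqref{eq:self}, the parts of the graph above $I_{12}$ and $I_{21}$ are then images of the whole graph under two homotheties of ratio $-1/9$. The attractor of these two maps has dimension $\log2/\log9$. It lies both on the graph and on the line through their centres, which has positive slope.
\end{remark}

\section{An application: nearly optimal prices}
\label{sec:application}

A seller with marginal cost $c\in[0,1)$ who posts the price $x$ sells $(X-x)_+$ units, and has expected profit
\[
\Pi(x):=(x-c)\,Q(x),\qquad \Pi'(x)=\F(x)\,\big(\m(x)-(x-c)\big).
\]
Let $\Pi^*>0$ be the maximum of $\Pi$ on $[0,1]$, and let $O_\eta:=\{x\in[0,1]:\Pi(x)\ge\Pi^*-\eta\}$ be the set of prices that lose at most $\eta$. Such prices satisfy a global inequality, which allows one piece of the distribution to be compared with another piece of the same type. This gives a quantitative bound that needs neither (L) nor (D).

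\begin{theorem}\label{thm:price}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every Cantor-type distribution and every $c\in[0,1)$, there is a constant $K$ such that, for all $0<\eta<1/2$, the set $O_\eta$ is covered by at most $2^{K\sqrt{\log(1/\eta)}}$ intervals of length $\eta^{1/3}$. In particular, the set of optimal prices has upper box dimension zero.
\item There are a Cantor-type distribution and a cost for which, for every $\beta>1/3$, at least a constant times $\eta^{-(\beta-1/3)\log2/\log3}$ intervals of length $\eta^\beta$ are needed to cover $O_\eta$ as $\eta\to0$.
\item For every non-empty compact set $Z\subset(0,1/2)$ of Lebesgue measure zero, there is a continuous singular distribution on $[0,1]$, not necessarily self-similar, for which every point of $Z$ is an optimal price at cost $0$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:price}.

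\begin{application}\label{app:belief}
Suppose that the demand level has a Cantor-type distribution $F$, but the seller optimizes against a belief $\tilde F$ on $[0,1]$ with $\int_0^1|F-\tilde F|\le\eta/2$. The belief may be a smooth approximation or an empirical distribution. The two profit functions differ by at most $\eta/2$, so every price that is optimal for the belief lies in $O_\eta$. By Theorem~\ref{thm:price}-(i), a single list of $\eta^{-o(1)}$ prices, which does not depend on the belief, predicts the choice of every such seller to within $\eta^{1/3}$. By Theorem~\ref{thm:price}-(iii), no such bound on $O_\eta$ follows from continuity and singularity alone.
\end{application}

\section{Conclusions}
\label{sec:conclusions}

For singular Cantor-type demand, the first order condition cannot have a unique solution at every cost, or even countably many. What survives is a bound on dimension. For every Cantor-type distribution, the optimal prices form a set of box dimension zero, and the nearly optimal prices lie in few short intervals. For all distributions with two pieces, and for more pieces under (L) or (D), the whole solution set of the first order condition has packing dimension zero.

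Two questions remain open. We have not proved Theorem~\ref{thm:mrl}-(i) when both (L) and (D) fail. This requires $k\ge3$, and occurs for instance when $p_w=r_w$ for some non-empty word while the $\phi_i$ generate a dense subgroup of $\mathbb R$. We also do not know whether the set of optimal prices of a Cantor-type distribution is always finite.

\appendix
\section{Appendix}

Throughout the appendix, $\rho:=\min_i\min\{r_i,p_i\}$.

\subsection{Omitted Materials: Section 3}
\label{app:slice}

The proof of Theorem~\ref{thm:slice} has three parts: an entropy inequality for dependent sums, a bound on the number of pieces of the graph near a line, and the passage from lines to curves.

\paragraph{Entropy of dependent sums.}
We write $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information. For a bounded random variable $Y$, put $[Y]_i:=\lfloor2^iY\rfloor$. Given $\epsilon\in(0,1/2)$ and an integer $b\ge1$, let $\Theta_i(Y)$ be the probability that $[Y]_i$ takes a value $y$ for which
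\[
H\big([Y]_{i+b}\mid[Y]_i=y\big)>(1-\epsilon)b .
\]
We use \citet[Theorem 2.7]{Ho14} in the following form.
\begin{quote}
\emph{For all $\epsilon$ and $b$ there is $\delta\in(0,1]$ such that the following holds for all large $M$. If $V,Y$ are independent, take values in $[0,1)$, and $H([V+Y]_M)<H([Y]_M)+\delta M$, then there are sets $S_1,S_2\subset\{1,\dots,M\}$ with $|S_1\cup S_2|>(1-\epsilon)M$ such that $\Theta_i(Y)>1-\epsilon$ for $i\in S_1$ and $H([V]_{i+b}\mid[V]_i)\le2\epsilon b$ for $i\in S_2$.}
\end{quote}

\begin{lemma}\label{lem:entropy}
For all $\epsilon\in(0,1/2)$ and $b\ge1$ there are $\delta,K>0$ such that, for all bounded and possibly dependent random variables $V,Y$ and all integers $J\ge1$,
\begin{multline*}
H\big([V+Y]_J\mid[V]_0,[Y]_0\big)-H\big([Y]_J\mid[Y]_0\big)\\
\ge\delta\Big(H\big([V]_J\mid[V]_0\big)-2\sum_{i=1}^J\Theta_i(Y)-5\epsilon J\Big)-K\,I\big([V]_J;[Y]_J\big)-K .
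\end{multline*}
\end{lemma}

\begin{proof}
Take $\delta$ from Hochman's theorem, and fix a large $M\ge\max\{b/\epsilon,\,5/(\delta\epsilon)\}$. We first show that independent variables $V'',Y''$ in $[0,1)$ satisfy
\begin{equation}\label{eq:indep}
H([V''+Y'']_M)-H([Y'']_M)\ge\delta\Big(H([V'']_M)-2\sum_{i=1}^M\Theta_i(Y'')-4\epsilon M\Big)-1 .
\end{equation}
Conditioning on $V''$ shows that the left side is at least $-1$. If it is at least $\delta M$, then \eqref{eq:indep} holds because $H([V'']_M)\le M$. Otherwise, Hochman's theorem gives $S_1,S_2$ with $|S_1|\le2\sum_{i\le M}\Theta_i(Y'')$, and
\[
H([V'']_M)\le b+\frac1b\sum_{i=1}^MH([V'']_{i+b}\mid[V'']_i)\le b+|S_1|+3\epsilon M .
\]
The bracket in \eqref{eq:indep} is then non-positive, so \eqref{eq:indep} holds again.

Next, let $(V',Y')$ be any pair with values in $[0,1)^2$. Let $\mathcal D$ be the relative entropy of the law of $([V']_M,[Y']_M)$ with respect to that of $([V'']_M,[Y'']_M)$. For a constant $K_0=K_0(M)$,
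\begin{equation}\label{eq:pinsker}
H([V'+Y']_M)\ge H([V''+Y'']_M)-3-K_0\mathcal D .
\end{equation}
Indeed, replacing $[V+Y]_M$ by $[V]_M+[Y]_M$ changes either entropy by at most $1$. By Pinsker's inequality and uniform continuity of entropy on a finite set, the two new entropies differ by at most $1$ when $\mathcal D$ is below a positive threshold depending on $M$. In any case they differ by at most $M+1$.

Now let $j$ be a multiple of $M$ with $0\le j\le J-M$, and let $(v,y)$ be a value of $([V]_j,[Y]_j)$. Let $(V',Y')$ have the law of $(2^jV-v,\,2^jY-y)$ given this value. Let $V''$ have the law of $2^jV-v$ given only $[V]_j=v$, and let $Y''$ have the law of $2^jY-y$ given only $[Y]_j=y$. By the chain rule for relative entropy, the mean of $\mathcal D$ over $(v,y)$ equals
\[
\mathcal D_j:=I([V]_{j+M};[Y]_{j+M})-I([V]_j;[Y]_j).
\]
Given $[V]_j$ and $[Y]_j$, the variable $[V+Y]_j$ takes at most two values. Averaging \eqref{eq:indep} and \eqref{eq:pinsker} therefore gives
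\begin{multline*}
H\big([V+Y]_{j+M}\mid[V+Y]_j,[V]_0,[Y]_0\big)-H\big([Y]_{j+M}\mid[Y]_j\big)\\
\ge\delta\Big(H\big([V]_{j+M}\mid[V]_j\big)-2\sum_{i=j+1}^{j+M}\Theta_i(Y)-4\epsilon M\Big)-5-K_0\mathcal D_j .
\end{multline*}
Sum over $j$, using $5\le\delta\epsilon M$ and $\sum_j\mathcal D_j\le I([V]_J;[Y]_J)$. Fewer than $M$ levels remain, and they cost at most $2M$.
\end{proof}

\paragraph{Pieces of the graph near a line.}
For a word $w$, let
\[
T_w(x,y):=\big(f_w(x),\ F(f_w(0))+e_wp_wy\big),\qquad z_w:=T_w(0,0).
\]
By \eqref{eq:self}, $T_w$ maps the graph of $F$ onto its part above $I_w$, and $T_{ww'}=T_w\circ T_{w'}$.

A \emph{form} is a map $\lambda(x,y)=ux-vy$ with $uv>0$. Put $\|\lambda\|:=|u|+|v|$ and $s(\lambda):=\log(u/v)$, so that the level sets of $\lambda$ are lines of slope $2^{s(\lambda)}$. Let $\lambda^w$ be the form with coefficients $(e_wr_wu,\,e_wp_wv)$. For $z\in[0,1]^2$,
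\begin{equation}\label{eq:form}
\lambda(T_wz)=\lambda(z_w)+\lambda^w(z),\qquad|\lambda^w(z)|\le\|\lambda^w\|,\qquad s(\lambda^w)=s(\lambda)-\phi_w .
\end{equation}

Call $\lambda$ \emph{normalized} if $\rho<\|\lambda\|\le1$. For such $\lambda$, let $\W_n(\lambda)$ consist of the words with $\|\lambda^w\|\le2^{-n}$ that have no proper prefix with this property. The empty word is allowed. Every infinite sequence of letters has exactly one prefix in $\W_n(\lambda)$. If $w\in\W_n(\lambda)$, then $2^n\lambda^w$ is normalized and $|w|\le An$, where $A$ depends only on $F$. Moreover,
\[
\W_{n+j}(\lambda)=\{ww':\ w\in\W_n(\lambda),\ w'\in\W_j(2^n\lambda^w)\}.
\]
The sums of $r_w$ and of $p_w$ over $\W_n(\lambda)$ are at most $1$. Hence $\sum\|\lambda^w\|\le1$, and
\begin{equation}\label{eq:count}
|\W_n(\lambda)|\le2^n/\rho .
\end{equation}

The quantity to be estimated is
\[
N_n(\lambda):=\max_{t\in\mathbb R}\ \#\{w\in\W_n(\lambda):\ |\lambda(z_w)-t|\le2^{1-n}\}.
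\]
It is bounded for nearly vertical and nearly horizontal lines:
\begin{equation}\label{eq:extreme}
\min\{|u|,|v|\}\le\rho2^{-n-1}\quad\Longrightarrow\quad N_n(\lambda)\le16/\rho .
\end{equation}
Indeed, if $|v|\le\rho2^{-n-1}$, then the intervals $uI_w$ of the counted words have disjoint interiors, have length at least $\rho2^{-n-1}$, and lie within $4\cdot2^{-n}$ of $t$. If $|u|$ is small, use the intervals $-vF(I_w)$ instead.

Let $R_L$ be the set of numbers $\log(y/x)$, where $(x,y)=z_w-z_{w'}$ with $|w|,|w'|\le AL$ and $xy>0$. Then $|R_L|\le2^{A'L}$ for a constant $A'$. Under (L), call $s_*\in\mathbb R$ \emph{exceptional} if, for every $B$, we have $\dist(s_*,R_L+\gamma\mathbb Z)<2^{-BL}$ for all large $L$. For fixed $B$ and $L_0$, the points of a bounded interval that satisfy this inequality for all $L\ge L_0$ form a set of upper box dimension at most $A'/B$. So the exceptional numbers form a set of packing dimension zero.

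\begin{proposition}\label{prop:line}
Suppose that either
\begin{enumerate}[label=(\alph*),noitemsep]
\item \textup{(D)} holds and $\Lambda$ is the set of all normalized forms, or
\item \textup{(L)} holds, $s_*$ is not exceptional, and $\Lambda$ is the set of normalized forms with $s(\lambda)\in s_*+\gamma\mathbb Z$.
\end{enumerate}
Then $N_n:=\max_{\lambda\in\Lambda}N_n(\lambda)$ satisfies $\log N_n=o(n)$.
\end{proposition}

\begin{proof}
If $\lambda\in\Lambda$ and $w\in\W_n(\lambda)$, then $2^n\lambda^w\in\Lambda$. Let $n,j\ge1$. By \eqref{eq:form}, if $ww'$ is counted at level $n+j$ for the value $t$, then $w$ is counted at level $n$ for $t$, and $w'$ is counted at level $j$ for the form $2^n\lambda^w$ and the value $2^n(t-\lambda(z_w))$. Hence $N_{n+j}\le N_nN_j$, and there is $\sigma\in[0,1]$ with
\[
\sigma n\le\log N_n\le\sigma n+o(n).
\]
We assume that $\sigma>0$ and derive a contradiction.

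\medskip\noindent\emph{Step 1: a random point on an extremal line.}
For each $n$, choose $\lambda$ and $t$ that attain $N_n$. Pick one of the $N_n$ counted words uniformly at random, and extend it to an infinite sequence by repeating the letter $1$. Let $W_{0,j}$ be the prefix of this sequence in $\W_j(\lambda)$, and define $W_{i,j}$ for $i\le j$ by $W_{0,j}=W_{0,i}W_{i,j}$. With $z=\lim_jz_{W_{0,j}}$, put
\[
\lambda_i:=2^i\lambda^{W_{0,i}},\qquad Y_i:=2^i\big(\lambda(z)-\lambda(z_{W_{0,i}})\big).
\]
Then $\lambda_i\in\Lambda$, $W_{i,j}\in\W_{j-i}(\lambda_i)$, $|Y_i|\le1$, and
\begin{equation}\label{eq:split}
Y_i=\lambda_i(z_{W_{i,j}})+2^{i-j}Y_j .
\end{equation}
The pair $(\lambda_i,W_{i,j})$ determines all forms and words with indices between $i$ and $j$. For $L\ge1$, we have the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.3cm]
\item Given $\lambda_i$ and $W_{i,i+L}$, the variable $[Y_i]_L$ takes at most $3$ values.
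\item Given $\lambda_i$ and an interval of length $2^{-L}$ containing $Y_i$, the word $W_{i,i+L}$ takes at most $N_L(\lambda_i)$ values.
\item Given one of $\lambda_i$ and $\lambda_{i+L}$, the other takes at most $(AL+1)^k$ values.
\item If $i+L\le n$, then given $W_{0,i}$, the variable $[Y_i]_L$ takes at most $7$ values.
\end{enumerate}
Here (F1) and (F2) follow from \eqref{eq:split}, (F3) from the number of types, and (F4) from $|\lambda(z)-t|\le3\cdot2^{-n}$.

Given an entropy, mutual information or probability involving these variables, add $\tau$ to every index of $W$, $\lambda$ and $Y$, average over $0\le\tau<n$, and let $n\to\infty$ along a fixed free ultrafilter. We denote the results by $\HH$, $\II$ and $\PP$. All the quantities that we average are bounded uniformly in $n$ and $\tau$. The averages therefore obey the usual linear entropy identities and inequalities, and do not change when all indices are shifted.

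\medskip\noindent\emph{Step 2: entropy rates.}
Put
\[
h_L:=\HH(W_{0,L}\mid\lambda_0),\qquad\varphi_L:=\HH(W_{0,L}\mid\lambda_0,[Y_0]_L),\qquad a_L:=\HH([Y_0]_L\mid\lambda_0).
\]
The increments $h_{L+1}-h_L=\HH(W_{L,L+1}\mid\lambda_0,W_{0,L})$ are non-increasing, as one sees by conditioning only on $(\lambda_1,W_{1,L})$ and shifting. If $h$ is their limit, then
\begin{equation}\label{eq:h}
h_L=hL+o(L),\qquad h_{j+b}-h_j\ge hb\quad\text{for all }j,b\ge0 .
\end{equation}
Before averaging, (F4) gives, for $\tau\le n-L$,
\[
H(W_{\tau,\tau+L}\mid\lambda_\tau,[Y_\tau]_L)\ge H(W_{0,\tau+L})-H(W_{0,\tau})-\log7 .
\]
Since $H(W_{0,n})=\log N_n\ge\sigma n$, summation over $\tau$ yields $\varphi_L\ge\sigma L-3$. By (F2), $\varphi_L\le\log N_L$. By (F1), $a_L=h_L-\varphi_L+O(1)$. Thus
\begin{equation}\label{eq:a}
\varphi_L=\sigma L+o(L),\qquad a_L=(h-\sigma)L+o(L).
\end{equation}
Let $\Omega_L$ be the event that both coefficients of $\lambda_0$ exceed $\rho2^{-L-1}$ in absolute value. By (F2) and \eqref{eq:extreme}, $\varphi_L\le\PP(\Omega_L)\log N_L+\log(16/\rho)$. Since $\sigma>0$, it follows that $\PP(\Omega_L)\to1$.

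\medskip\noindent\emph{Step 3: separation.}
We claim that there are a constant $B$ and a sequence of integers $L\to\infty$ along which
\begin{equation}\label{eq:sep}
\PP\big(\dist(s(\lambda_0),R_L)<2^{-BL}\big)\to0 .
\end{equation}
In case (b), this holds because $s_*$ is not exceptional. In case (a), take a large $q$ from (D). Suppose that $0<j-i\le q/A$ and $|s(\lambda_i)-s(\lambda_j)|<q^{-D}$. By \eqref{eq:form} and (D), the word $W_{i,j}$ is empty. Hence $\lambda_j=2^{j-i}\lambda_i$, and so $j-i<\log(1/\rho)$. It follows that $s(\lambda_0)$ lies in any given open interval of length $q^{-D}$ with $\PP$-probability $O(1/q)$. For $L=\lfloor\log q/(2A')\rfloor$, we get
\[
\PP\big(\dist(s(\lambda_0),R_L)<q^{-D}/2\big)=O(q^{-1/2}),
\]
which proves \eqref{eq:sep}. From now on, $L$ runs through this sequence.

Consider distinct words $w,w'\in\W_L(\lambda_0)$ with $\lambda_0^w=\lambda_0^{w'}$. They have the same type, and $I_w,I_{w'}$ have disjoint interiors. Thus $z_w-z_{w'}=(x,y)$ with $xy>0$ and $|y|\ge p_w\ge\rho^{AL}$. If $v$ is the second coefficient of $\lambda_0$, then
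\[
|\lambda_0(z_w)-\lambda_0(z_{w'})|=|vy|\,\big|2^{\,s(\lambda_0)-\log(y/x)}-1\big|,\qquad\log(y/x)\in R_L .
\]
On $\Omega_L$, and outside the event in \eqref{eq:sep}, this is at least $\rho^{AL+1}2^{-L-BL-2}$. Fix an integer $B'\ge1$, independent of $L$, such that this bound is at least $2^{-L-B'L}$. Put
\[
J:=B'L,\qquad V:=2^L\lambda_0(z_{W_{0,L}}),\qquad\mathcal E:=(\lambda_0,\lambda_L).
\]
We have shown that $[V]_J$ and $\mathcal E$ determine $W_{0,L}$, except on an event that is determined by $\lambda_0$ and has $\PP$-probability $o(1)$. By \eqref{eq:count}, $\HH(W_{0,L}\mid[V]_J,\mathcal E)=o(L)$. On the other hand, $V+Y_L=2^LY_0$ by \eqref{eq:split}, so $[V]_0$ takes at most $3$ values given $[Y_0]_L$. With (F3), this gives $\HH(W_{0,L}\mid[V]_0,\mathcal E)\ge\varphi_L-O(\log L)$. Subtracting, we obtain
\begin{equation}\label{eq:V}
\HH([V]_J\mid[V]_0,\mathcal E)\ge\sigma L-o(L).
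\end{equation}

\medskip\noindent\emph{Step 4: little dependence and no gain in entropy.}
By (F1) and \eqref{eq:h},
\begin{equation}\label{eq:info}
\II([V]_J;[Y_L]_J\mid\mathcal E)\le\II(W_{0,L};W_{L,L+J}\mid\mathcal E)+2\le h_J-(h_{L+J}-h_L)+2=o(L).
\end{equation}
Since $[V+Y_L]_i=[Y_0]_{L+i}$, (F3) and \eqref{eq:a} give
\begin{multline}\label{eq:gain}
\HH([V+Y_L]_J\mid[V]_0,[Y_L]_0,\mathcal E)-\HH([Y_L]_J\mid[Y_L]_0,\mathcal E)\\
\le a_{L+J}-a_L-a_J+O(\log L)=o(L).
\end{multline}

\medskip\noindent\emph{Step 5: $Y_L$ is far from uniform at most scales.}
Let $\epsilon:=\sigma/(14B')$, and fix $b$ so large that
\[
\log(3/\rho)\le\sigma b/4,\qquad\log N_b-\sigma b+2\le\epsilon\sigma b/2 .
\]
For $1\le i\le J$, write $\xi=[Y_L]_{i+b}$, $W=W_{0,L+i}$ and $W'=W_{L+i,L+i+b}$. Condition on a value of $(\mathcal E,[Y_L]_i)$, denote entropy under this conditional law by $H'$, and put
\[
\Delta_i:=H'(\xi)+\log N_b-H'(\xi,W'\mid W).
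\]
By \eqref{eq:split} and (F2), $H'(W'\mid\xi,W)\le\log N_b$, so $\Delta_i\ge0$. By \eqref{eq:count} and (F1), $H'(\xi,W'\mid W)\le b+\log(3/\rho)$. Since $\log N_b\ge\sigma b$, it follows that
\begin{equation}\label{eq:delta}
H'(\xi)>(1-\epsilon)b\quad\Longrightarrow\quad\Delta_i\ge\sigma b/2 .
\end{equation}
Let $\bar\Delta_i$ be the mean of $\Delta_i$ over the conditioning, averaged as in Step 1. By (F1) and \eqref{eq:h},
\[
\HH(\xi,W'\mid W,\mathcal E,[Y_L]_i)\ge\HH(W'\mid\lambda_0,W)-\log3\ge hb-2 .
\]
Also, $\sum_{i=1}^J\HH([Y_L]_{i+b}\mid[Y_L]_i,\mathcal E)\le b\,a_{J+b}$ by telescoping. With \eqref{eq:a}, these bounds give
\[
\sum_{i=1}^J\bar\Delta_i\le J(\log N_b-\sigma b+2)+o(L).
\]
Let $\bar\Theta_i$ be $\Theta_i(Y_L)$, computed conditionally on $\mathcal E$ and averaged in the same way. Markov's inequality and \eqref{eq:delta} yield
\begin{equation}\label{eq:theta}
\sum_{i=1}^J\bar\Theta_i\le\epsilon J+o(L).
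\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Apply Lemma~\ref{lem:entropy} to $V$ and $Y_L$, conditionally on $\mathcal E$, and average. The constants $\delta$ and $K$ do not depend on $L$. By \eqref{eq:V}, \eqref{eq:info}, \eqref{eq:gain} and \eqref{eq:theta},
\[
o(L)\ge\delta(\sigma L-7\epsilon J)-o(L)=\delta\sigma L/2-o(L).
\]
This is impossible for large $L$. Hence $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
Let $E=\emptyset$ if (D) holds, and $E=\{2^{s_*}:s_*\text{ exceptional}\}$ otherwise. Solutions of $F=g$ outside $\C$ at which $g'>0$ are isolated, so there are only countably many of them. Fix $\epsilon>0$ and a point $x_0$ with $g'(x_0)\in(0,\infty)\setminus E$. It suffices to find a neighbourhood of $x_0$ in which the solutions belonging to $\C$ have upper box dimension at most $\epsilon$, because countably many such neighbourhoods cover all these points $x_0$.

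Let $\lambda$ be the form with positive coefficients $u,v$ such that $u+v=1$ and $u/v=g'(x_0)$. It belongs to a class $\Lambda$ of Proposition~\ref{prop:line}, so we can choose $b\geq1$ with $N_b\le2^{\epsilon b}$. Let $U'$ be a relatively open subinterval of $U$ around $x_0$ on which $|g'/g'(x_0)-1|\le2^{-b}$. Call a word $w$ \emph{active} if $I_w\cap U'$ contains a solution of $F=g$.

Let $w\in\W_n(\lambda)$ be active, with solution $x$. Let $ww'\in\W_{n+b}(\lambda)$ be active, with solution $x'$. Write $z$ and $z'$ for the corresponding points of the graph. The mean value theorem and \eqref{eq:form} give
\[
|\lambda(z')-\lambda(z)|\le2^{-b}u\,r_w\le2^{-n-b},\qquad|\lambda(z_{ww'})-\lambda(z')|\le2^{-n-b}.
\]
Thus $w'$ is counted at level $b$ for the form $2^n\lambda^w$ and the value $2^n(\lambda(z)-\lambda(z_w))$. So $w$ has at most $N_b$ active extensions in $\W_{n+b}(\lambda)$. By induction, $\W_{jb}(\lambda)$ contains at most $2^{\epsilon jb}$ active words. Their intervals have length at most $2^{-jb}/u$ and cover the solutions in $\C\cap U'$. This proves the bound on the upper box dimension.
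\end{proof}

\subsection{Omitted Materials: Section 4}
\label{app:price}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For (i), we may assume that $\eta$ is small, and in particular that $\eta\le\Pi^*/2$. Implied constants depend only on $F$ and $c$. On $O_\eta$ we have $x-c\ge\Pi^*/2$ and $\F(x)\ge Q(x)\ge\Pi^*/2$. Put $G(x)=\Pi^*/(x-c)$ and $\Delta=G-Q$. Then $\Delta\ge0$ and $G'''\le-6\Pi^*$ on $(c,1]$, while $\Delta\le2\eta/\Pi^*$ on $O_\eta$.

Suppose that $w$ and $w'$ have the same type, and that $I_{w'}=I_w+a$ with $a>0$. By \eqref{eq:self}, $F(x+a)-F(x)$ is constant on $I_w$, so $Q(x+a)-Q(x)$ is affine there. Hence $\Delta(x+a)-\Delta(x)$ has second derivative at most $-6\Pi^*a$ on $I_w\cap(c,1]$. Now let $x_1<y<x_2$ be points of $I_w$ such that $x_1$, $x_2$ and $y+a$ belong to $O_\eta$. The function just considered is at least $-2\eta/\Pi^*$ at $x_1$ and $x_2$, and at most $2\eta/\Pi^*$ at $y$. Its concavity gives
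\begin{equation}\label{eq:exchange}
a\,(y-x_1)(x_2-y)\le\frac{4\eta}{3(\Pi^*)^2}<d^3,\qquad\text{where }d:=\big(2\eta/(\Pi^*)^2\big)^{1/3}.
\end{equation}

Let $\mathcal V_j$ consist of the words with $r_w\le2^{-j}$ that have no proper prefix with this property. Their intervals have disjoint interiors and lengths in $(\rho2^{-j},2^{-j}]$, and they have $O((j+1)^k)$ types. Let $n_j$ be the number of these intervals that meet $O_\eta$, so that $n_0=1$. Put $q=\lfloor\sqrt{\log(\rho/d)}\rfloor$ and take $j\in\{0,q,\dots,(q-1)q\}$. Cut each $I_w$, $w\in\mathcal V_j$, into $2^q$ equal closed cells. Their length is at least $d$.

Call a cell \emph{occupied} if it meets $O_\eta$. Call an occupied cell \emph{inner} if the same interval $I_w$ has occupied cells at least two places to its left and at least two places to its right. Each $I_w$ has at most four occupied cells that are not inner. If a cell of $I_w$ is inner, then by \eqref{eq:exchange} the cell in the same position is unoccupied in every interval of the same type to the right of $I_w$. So each type has at most one inner cell in each position, and the total number of occupied cells is at most
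\[
4n_j+O\big(2^q(j+1)^k\big).
\]
Each cell meets $O(1)$ intervals of $\mathcal V_{j+q}$ and $O(1)$ of the gaps between them. Therefore both $n_{j+q}$ and the number of new gaps that meet $O_\eta$ are $O(n_j+2^q(j+1)^k)$. After $q$ steps, $O_\eta$ is covered by $2^{O(q)}$ gaps and by $2^{O(q)}$ intervals of length at most $2^{-q^2}\le2^{2q+1}d/\rho$.

On a gap that meets $O_\eta$, $F$ is constant and $\Pi''=-2\F\le-\Pi^*$. So the part of $O_\eta$ in that gap has diameter at most $\sqrt{8\eta/\Pi^*}$. Since $d=O(\eta^{1/3})$ and $q=O(\sqrt{\log(1/\eta)})$, statement (i) follows.

\medskip
For (ii), take increasing maps onto $[0,1/3]$, $[13/30,17/30]$ and $[2/3,1]$, equal weights, and $c=3/10$. Let $\mu_0$ be the uniform law on $[0,1]$. The operator $\nu\mapsto\frac13\sum_i\nu\circ f_i^{-1}$ sends $\mu_0$ to the law $\mu_1$ with densities $1$, $5/2$ and $1$ on the three intervals, which is smaller than $\mu_0$ in the convex order. The operator preserves this order, so its iterates decrease to $\mu$. Writing $Q_i(x)=\int(u-x)_+\,d\mu_i(u)$, we get $Q\le Q_1$.

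Let $\C_0$ be the middle-third Cantor set. The laws $\mu$ and $\mu_0$ give each gap of $\C_0$ the same mass and the same barycentre, and these gaps carry all the mass. Hence $Q=Q_0$ on $\C_0$ and outside $[0,1]$. Applying the operator once gives $Q=Q_1$ on $f_2(\C_0)$.

Put $x_0=17/30$ and $G(x)=\frac{16}{675}(x-c)^{-1}$. At $x_0$, both $G$ and $Q_1$ have value $4/45$, first derivative $-1/3$, and left second derivative $5/2$. On $(c,x_0]$ we have $G''\ge5/2\ge Q_1''$ almost everywhere, so $G\ge Q_1$ there. The function $(x-c)Q_1(x)$ equals $\frac13(x-c)(\frac56-x)$ on $[x_0,2/3]$ and $\frac12(x-c)(1-x)^2$ on $[2/3,1]$, and it decreases on both intervals. Thus $\Pi^*=16/675$, and $\Pi^*-\Pi(x)=O((x_0-x)^3)$ for $x\in f_2(\C_0)$. It follows that $O_\eta$ contains a similar copy of $\C_0$ whose diameter is at least a constant times $\eta^{1/3}$. This proves (ii).

\medskip
For (iii), let $a=\min Z$, and let $V$ have the Pareto tail $(a/x)^2$ for $x\ge a$. Then $x\,\ex(V-x)_+\le a^2$ for all $x\ge0$, with equality for $x\ge a$. On each component of $(a,\infty)\setminus Z$, replace the conditional law of $V$ by a scaled Cantor distribution with the same mean. Choose its diameter so small that it is supported in that component and in $[0,1]$, and is smaller than the conditional law in the convex order. This is possible because each conditional law is non-degenerate, and the mean on the unbounded component is $2\max Z<1$. Since $Z$ has measure zero, the resulting random variable $X$ has a continuous singular distribution on $[0,1]$. It satisfies $\ex(X-x)_+\le\ex(V-x)_+$ everywhere, with equality on $Z$. So every point of $Z$ maximizes $x\,\ex(X-x)_+$.
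\end{proof}

\end{document}
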